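# Strongly critical points and optimal evaluation complexity in derivative-free Low Order-Value Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Low Order-Value Optimization (LOVO), the objective is the smallest of $r$ smooth functions of $n$ variables. For black-box functions and convex constraints, Schwertner and Sobral proved convergence to weakly critical points, with $\mathcal O((n+r)n^3L^3\epsilon^{-2})$ evaluations for accuracy $\epsilon$, where $L$ is the Lipschitz constant of the gradients. We give a deterministic derivative-free trust-region method whose accumulation points are all strongly critical. If $F$ bounds the initial optimality gap, it reaches a weakly $\epsilon$-critical point in $\mathcal O((n+r)LF\epsilon^{-2})$ evaluations and a strongly $\epsilon$-critical point in $\mathcal O(nrLF\epsilon^{-2})$. Both bounds are optimal up to absolute constants when $n\ge23$ and $r\le2^n$. The first is optimal even among randomized methods. In the second, randomization replaces $nr$ by $n+r$.

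## 1 Introduction

We study the problem
$$\min_{x\in\Omega}f_{min}(x),\qquad f_{min}(x)=\min\{f_1(x),\dots,f_r(x)\},\tag{1}$$
in which $\Omega\subset\mathbb R^n$ is nonempty, closed and convex, and the smooth functions $f_i$ are accessible only through their values. One *evaluation* returns one exact number $f_i(x)$.

This is the Low Order-Value Optimization (LOVO) problem, which arises in robust fitting and protein alignment [2, 3]. It has two natural optimality conditions [2]. A point is *weakly critical* if it is stationary for some function attaining the minimum there, and *strongly critical* if it is stationary for all such functions. Only the second condition excludes feasible directions along which $f_{min}$ has a negative derivative.

Schwertner and Sobral [1] introduced a derivative-free trust-region method for (1). Their main theorem [1, Theorem 3.9 and Corollary 3.11] shows that its accumulation points are weakly critical. With linear models, accuracy $\epsilon$ costs $\mathcal O((n+r)n^3L^3\epsilon^{-2})$ evaluations [1, Theorem 4.8]. When derivatives are available, an $\mathcal O(\epsilon^{-2})$ bound is given in [4]. Strong criticality can then be enforced by examining all nearly active functions, as in [2] and, for difference-of-convex programs, [5]. Random perturbations serve the same purpose in [6].

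More is known for $r=1$. Davar and Grapiglia [7] obtain $\mathcal O(nLF\epsilon^{-2})$ evaluations when $L$ is known and the constraints are relaxable or are bounds. Hough and Roberts [8] build models from feasible points only. Extending the lower bound of [9], the papers [10, 11] show that order $nT$ values are necessary, where $T=LF\epsilon^{-2}$, provided $n$ is at least of order $T\log T$. Lower bounds in fixed dimension use hidden paths [12, 13], and nested hidden paths have recently given order $\epsilon^{-2}$ [14, 15]. These results do not determine the effect of $r$, or how it combines with $n$.

Our contributions are the following.

- We strengthen the convergence theorem of [1] from weak to strong criticality, at an average cost of $\mathcal O(n+r)$ evaluations per iteration. The method uses only feasible points and does not need $L$, $F$ or $\epsilon$.
- We remove the factor $n^3L^2$ from the bound of [1], and we bound the cost of strong criticality for the same run.
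- We prove matching lower bounds for all $n\ge23$, $r\le2^n$ and all $T$ above an absolute constant. The resulting complexities are:

| | weakly $\epsilon$-critical | strongly $\epsilon$-critical |
|---|---|---|
| deterministic | $\Theta((n+r)T)$ | $\Theta(nrT)$ |
| randomized | $\Theta((n+r)T)$ | $\Theta((n+r)T)$ |

Nested hidden paths, and the counting of skipped portions of a path, appear in [14, 15]. Reducing exact values to linear measurements appears in [10, 11]. We claim no novelty for these ideas. The new ingredient is a way of distributing the path among the $r$ functions, so that each unit of progress costs order $n+r$ or $nr$ evaluations.

Section 2 describes the method and Section 3 proves its convergence. Upper and lower complexity bounds occupy Sections 4 and 5, and Section 6 concludes.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $P_X$ is the projection onto $X$, and $E=\operatorname{span}(\Omega-\Omega)$.

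## 2 A derivative-free trust-region algorithm with periodic sweeps

Let $\mathcal I=\{1,\dots,r\}$, $\mathcal I_{min}(x)=\{i\in\mathcal I: f_i(x)=f_{min}(x)\}$ and
$$\pi_i(x)=\|P_\Omega(x-\nabla f_i(x))-x\|.$$

**Definition 2.1.** A point $x\in\Omega$ is *weakly $\epsilon$-critical* if $\pi_i(x)\le\epsilon$ for some $i\in\mathcal I_{min}(x)$. It is *strongly $\epsilon$-critical* if this holds for all $i\in\mathcal I_{min}(x)$. We omit $\epsilon$ when it is zero.

**Assumption 2.2.** Each $f_i$ is continuously differentiable near $\Omega$, and $\nabla f_i$ is $L$-Lipschitz on $\Omega$, with $L\ge1$.

**Assumption 2.3.** The initial point satisfies $f_{min}(x_0)-\inf_\Omega f_{min}\le F$, with $F\ge1$.

### 2.1 Trust-region framework

Iteration $k$ has a sampling radius $\delta_k$, a multiplier $\mu_k\le1$ and a working set $\mathcal W_k\subset\mathcal I$. Each $i\in\mathcal W_k$ receives a model
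$$\mathrm m_{k,i}(x_k+d)=f_i(x_k)+g_{k,i}^Td+\tfrac12d^TH_{k,i}d .$$

**Assumption 2.4.** There is $\kappa\ge L$ such that all models satisfy $\|P_E(g_{k,i}-\nabla f_i(x_k))\|\le\kappa\delta_k$ and $1+\|H_{k,i}\|\le\kappa$.

Models with the accuracy required in [1] satisfy this with $\kappa=2\kappa_g+L+1$, where $\kappa_g$ is their gradient error constant [1, Lemma 3.1]. Lemma 4.1 below achieves $\kappa=L$.

Put $\pi_{k,i}=\|P_\Omega(x_k-g_{k,i})-x_k\|$. The point $P_\Omega(x_k-g)$ depends only on $P_Eg$, and projections are nonexpansive, so
$$|\pi_{k,i}-\pi_i(x_k)|\le\kappa\delta_k.\tag{2}$$
The trust-region radius for index $i$ is $\Delta_{k,i}=\mu_k\pi_{k,i}$.

**Assumption 2.5.** For a fixed $\theta\in(0,\frac12]$, the steps satisfy $x_k+d_{k,i}\in\Omega$, $\|d_{k,i}\|\le\Delta_{k,i}$ and
$$\mathrm{pred}_{k,i}:=\mathrm m_{k,i}(x_k)-\mathrm m_{k,i}(x_k+d_{k,i})\ge\theta\pi_{k,i}^2\min\Big\{\frac1{1+\|H_{k,i}\|},\mu_k\Big\}.$$

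Such a step always exists. The vector $u=P_\Omega(x_k-g_{k,i})-x_k$ satisfies $g_{k,i}^Tu\le-\pi_{k,i}^2$. Hence, for any $t\ge0$ not exceeding the minimum above, the step $tu$ decreases the model by at least $t\pi_{k,i}^2/2$.

Assumptions 2.2–2.5 are in force until the end of Section 4.

### 2.2 Algorithm

**Algorithm 1.** Given $x_0\in\Omega$ and $\eta\in(0,1)$, set $\delta_0=\mu_0=1$ and $q=\min\{n,r\}$, and evaluate every $f_i(x_0)$. For $k=0,1,\dots$, perform the following steps. Quantities that are not updated keep their values.

1. Choose $i_k\in\mathcal I_{min}(x_k)$. If $q$ divides $k+1$, the iteration is a *sweep* and $\mathcal W_k=\mathcal I$. Otherwise $\mathcal W_k=\{i_k\}$.
2. For each $i\in\mathcal W_k$, compute a model, a step and
$$\nu_{k,i}=\eta\,\mathrm{pred}_{k,i}-\big(f_i(x_k)-f_{min}(x_k)\big).$$
Let $\nu_k=\max_{i\in\mathcal W_k}\nu_{k,i}$, attained at $j=j_k$.
3. *Criticality iteration.* If $\nu_k<\delta_k$, halve $\delta_k$ and go to the next iteration.
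4. *Successful iteration.* If $f_j(x_k)-f_j(x_k+d_{k,j})\ge\eta\,\mathrm{pred}_{k,j}$, set $x_{k+1}=x_k+d_{k,j}$ and evaluate the other functions there.
5. *Unsuccessful iteration.* Otherwise, halve both $\delta_k$ and $\mu_k$.

The design can be read as follows.

- The number $\nu_{k,i}$ is the decrease of $f_{min}$ that is guaranteed if step $d_{k,i}$ passes the test. In particular,
$$f_{min}(x_k)-f_{min}(x_{k+1})\ge\nu_k\ge\delta_k\quad\text{at successful iterations.}\tag{3}$$
- Inactive functions compete during sweeps, so no activity threshold is needed. The period $q$ balances the cost of a sweep against that of the other iterations.
- The separate sampling radius follows [1, 16]. Radii proportional to a stationarity measure are analysed in [17], and testing the decrease of a single function comes from [18].

## 3 Convergence analysis

Set $K=8\kappa/(\eta(1-\eta)\theta^2)$ and define
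$$\sigma(x)^2=\max_{i\in\mathcal I}\big\{\pi_i(x)^2-K\big(f_i(x)-f_{min}(x)\big)\big\}.$$
The function $\sigma\ge0$ is continuous on $\Omega$, and $\sigma(x)\le\epsilon$ implies that $x$ is strongly $\epsilon$-critical. Let $\sigma_k$ be the same quantity at $x_k$, with the maximum restricted to $\mathcal W_k$. Thus $\sigma_k=\sigma(x_k)$ at sweeps, and $\sigma_k\ge\pi_{i_k}(x_k)$ always.

We first show that the multiplier stays away from zero.

**Lemma 3.1.** For all $k$, $\mu_k\ge\mu_{\min}:=(1-\eta)\theta/(4\kappa)$. At most $\log_2(K/4)$ iterations are unsuccessful.

*Proof.* Suppose that $\mu_k\le2\mu_{\min}$ and that $k$ is not a criticality iteration. Drop the indices $k,j_k$. The updates give $\delta\le\mu$, and $\delta\le\nu_k\le\mathrm{pred}$, so $\delta^2\le\mu\,\mathrm{pred}$. Since $\mu\le1/\kappa$, Assumption 2.5 gives $\Delta^2\le\mu\,\mathrm{pred}/\theta$. As $d\in E$,
$$f_{j_k}(x+d)-\mathrm m(x+d)\le\kappa\delta\Delta+\kappa\Delta^2\le\frac{2\kappa\mu}{\theta}\,\mathrm{pred}\le(1-\eta)\,\mathrm{pred}.$$
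The iteration is therefore successful. Hence $\mu_k$ is halved only when it exceeds $2\mu_{\min}$. Finally, $1/\mu_{\min}=\eta\theta K/2\le K/4$. ∎

The next lemma bounds $\sigma_k$ by computed quantities.

**Lemma 3.2.** If $\epsilon\in(0,1]$ and $\max\{\nu_k,\delta_k\}\le\epsilon^2/(2K)$, then $\sigma_k\le\epsilon$.

*Proof.* Lemma 3.1 and Assumption 2.5 give $\eta\,\mathrm{pred}_{k,i}\ge\eta\theta\mu_{\min}\pi_{k,i}^2=2\pi_{k,i}^2/K$. Thus
$$2\pi_{k,i}^2-K\big(f_i(x_k)-f_{min}(x_k)\big)\le K\nu_k\qquad(i\in\mathcal W_k).\tag{4}$$
By (2), $\pi_i(x_k)^2\le2\pi_{k,i}^2+2\kappa^2\delta_k^2$. Hence $\sigma_k^2\le K\nu_k+2\kappa^2\delta_k^2\le\epsilon^2$, because $\kappa\le K$. ∎

**Lemma 3.3.** For $\epsilon\in(0,1]$, the whole run contains at most $N_\epsilon:=4KF\epsilon^{-2}$ iterations with $\sigma_k>\epsilon$.

*Proof.* Such an iteration has $\max\{\nu_k,\delta_k\}>\epsilon^2/(2K)$. By (3), at most $2KF\epsilon^{-2}$ of them are successful. Each criticality iteration among them halves a radius larger than $\epsilon^2/(2K)$, which can happen at most $\log_2(4K\epsilon^{-2})$ times. Adding the unsuccessful iterations gives $2KF\epsilon^{-2}+2\log_2(K/\epsilon)\le N_\epsilon$. ∎

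We can now state the convergence theorem.

**Theorem 3.4.** Let $\{x_k\}$ be generated by Algorithm 1.

1. $\lim_{k\to\infty}\pi_{i_k}(x_k)=0$.
2. Every accumulation point $x_*$ is strongly critical. More precisely,
$$\pi_i(x_*)^2\le K\big(f_i(x_*)-f_{min}(x_*)\big)\quad\text{for all }i\in\mathcal I .$$
3. If $\{x_k\}$ is bounded, then $\lim_{k\to\infty}\max_{i\in\mathcal I_{min}(x_k)}\pi_i(x_k)=0$.

*Proof.* Lemma 3.3 gives $\sigma_k\to0$, which proves the first claim.

At a successful iteration that is not a sweep, (3) and (4) give
$$\|x_{k+1}-x_k\|^2\le\pi_{k,i_k}^2\le\tfrac K2\big(f_{min}(x_k)-f_{min}(x_{k+1})\big).$$
The right side tends to zero by Assumption 2.3. Let $k'$ be the first sweep with $k'\ge k$. Since $k'-k<q$, we have $\|x_{k'}-x_k\|\to0$. Every accumulation point is therefore an accumulation point of the sweep iterates, along which $\sigma\to0$. By continuity, $\sigma(x_*)=0$, which is the second claim.

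If the sequence is bounded, the second claim and the continuity of $\sigma$ give $\sigma(x_k)\to0$. This proves the third claim. ∎

**Remark 3.5.** The method of [1] does not have the second property. Take $\Omega=\mathbb R$, $f_1=0$, $f_2(x)=\sin x$, $x_0=0$ and $i_0=1$. Its interpolation models vanish, so it never leaves the origin, which is not strongly critical.

## 4 Worst-case complexity

By Lemma 3.3, weak $\epsilon$-criticality takes $\mathcal O(\kappa\epsilon^{-2})$ iterations. For models of the same accuracy, [1, Theorem 4.5] gives $\mathcal O(\kappa\kappa_g^2\epsilon^{-2})$. To count evaluations we now specify the models. As in [7], a short difference step keeps $\kappa$ independent of $n$.

**Lemma 4.1.** A linear model satisfying Assumption 2.4 with $\kappa=L$ can be built from at most $n+1$ evaluations in $\Omega$, without knowing $L$.

*Proof.* We may assume $p=\dim E\ge1$. Fix affinely independent points $y^0,\dots,y^p\in\Omega$, and let $\varsigma>0$ be the least singular value of the matrix with columns $y^l-y^0$. Given $x\in\Omega$ and $\delta>0$, put
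$$\varrho=\max_l\|y^l-x\|,\qquad t=\min\Big\{1,\frac{\varsigma\delta}{\sqrt p\,\varrho^2}\Big\},\qquad z^l=x+t(y^l-x)\in\Omega .$$
Define $g\in E$ by $g^T(y^l-y^0)=(f_i(z^l)-f_i(z^0))/t$ for $l=1,\dots,p$. Expanding both values at $x$ gives $|(g-\nabla f_i(x))^T(y^l-y^0)|\le Lt\varrho^2$. Hence $\|P_E(g-\nabla f_i(x))\|\le\sqrt p\,Lt\varrho^2/\varsigma\le L\delta$. ∎

**Theorem 4.2.** Run Algorithm 1 with these models. For every $\epsilon\in(0,1]$, it produces

1. a weakly $\epsilon$-critical iterate within $r+4(n+r)N_\epsilon=\mathcal O((n+r)LF\epsilon^{-2})$ evaluations;
2. a strongly $\epsilon$-critical iterate, with $\sigma(x_k)\le\epsilon$, within $r+8nr(N_\epsilon+1)=\mathcal O(nrLF\epsilon^{-2})$ evaluations.

The implied constants depend only on $\eta$ and $\theta$.

*Proof.* The first $k$ iterations include at most $k/q$ sweeps. Producing $x_k$ therefore costs at most
$$r+k(n+1+r)+\frac kq\,r(n+1)\le r+4k(n+r)$$
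evaluations. By Lemma 3.3, $\sigma_k\le\epsilon$ for some $k\le N_\epsilon$, and also for some sweep $k<q(N_\epsilon+1)$. It remains to note that $q(n+r)\le2nr$. ∎

Random perturbation, used for difference-of-convex programs in [6], removes the difference between the two bounds.

**Corollary 4.3.** Given $L$, a randomized version of Algorithm 1 almost surely produces a strongly $\epsilon$-critical iterate within $\mathcal O((n+r)LF\epsilon^{-2})$ evaluations.

*Proof.* By the implicit function theorem, the set
$$Z=\{x\in\Omega: f_i(x)=f_j(x)\text{ and }P_E\nabla f_i(x)\ne P_E\nabla f_j(x)\text{ for some }i,j\}$$
has measure zero in the affine hull of $\Omega$. Outside $Z$, weak and strong $\epsilon$-criticality coincide.

Compute $g$ by Lemma 4.1 for a function active at $x_0$, with $\delta=1$. Replace $x_0$ by a uniform random point of $\Omega$ within distance $1/(L+\|g\|)$. This increases $f_{min}$ by at most $3/2$.

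Now take $\theta<1/2$. When $\pi_{k,i}>0$, the steps allowed by Assumption 2.5 form a bounded set with nonempty interior in $E$. Indeed, a slight shortening of the longest step $tu$ of Section 2.1 satisfies both inequalities strictly, and the relative interior of $\Omega$ is dense in $\Omega$. Draw each such step uniformly. Almost surely no iterate lies in $Z$, and Theorem 4.2(1) applies. ∎

## 5 Lower bounds

In this section $\Omega=\mathbb R^n$, $x_0=0$, $n\ge23$ and $r\le2^n$. An algorithm may choose each pair $(i,x)$ as any measurable function of the earlier answers and, if it is randomized, of a random seed. Its output counts as one further evaluation. The letter $C$ denotes absolute constants.

Write $x=(s,y)\in\mathbb R\times\mathbb R^{n-1}$ and think of $s$ as time. The background rises with slope $1$, while a narrow moving well deepens at rate $2$. The accumulated depth is stored in nested terraces of increasing width, which keeps the Hessian bounded. Periodically, each terrace shrinks, moves to a new position and widens again. The functions $f_i$ differ only while the narrowest well changes position.

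### 5.1 The functions

**Scales.** Let $m=\lfloor(n-1)/2\rfloor\ge11$, and fix orthogonal $m$-dimensional subspaces $Y_0,Y_1\subset\mathbb R^{n-1}$. Put $Y_j=Y_{j\bmod2}$ and $\Pi_j=P_{Y_j}$. With $e_0=10^4$ and $e_{j+1}=\lceil1.18e_j\rceil$, define for each *level* $j\ge0$
$$w_j=2^{e_j},\qquad R_j=w_{j+1}/8,\qquad\lambda_j=2^jw_{j+1},\qquad\ell_j=4\lambda_{j+1}.$$
Then $\ell_j$ divides $\ell_{j+1}$, $4\lambda_j<\lambda_{j+1}$, and
$$w_{j-1}\le\frac{w_j}4,\qquad2w_0+\sum_{j'<j}R_{j'}\le\frac{w_j}4\qquad(j\ge1).\tag{5}$$
We also have, for $j\ge0$,
$$\ell_{j+2}\le w_j^{1.95},\qquad(R_j/w_j)^m\ge2nr\,\ell_{j+2}.\tag{6}$$
For the first inequality, use $\ell_{j+2}=2^{j+5}w_{j+4}$, $e_{j+4}\le1.1801^4e_j\le1.94e_j$ and $j+5\le0.01e_j$. For the second, use $R_j/w_j\ge2^{10}w_j^{0.178}$, $0.178m\ge1.95$ and $2nr\le4^n\le2^{10m}$.

**The path.** Fix a smooth function $\varphi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\varphi'>0$ on $(0,1)$. For $k\ge1$, the *transition* $(j,k)$ is the time interval $[k\ell_j+\lambda_j,\,k\ell_j+4\lambda_j]$. It has three *phases* of length $\lambda_j$. During phase $t\in\{1,2,3\}$, the function
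$$\varphi_t^{j,k}(s)=\varphi\big((s-k\ell_j)/\lambda_j-t\big)$$
rises from $0$ to $1$. We omit the superscripts when the transition is clear.

Choose $p_{j,k}\in Y_j$ with $\|p_{j,k}\|\le R_j$ and $p_{j,0}=0$. The *date* of $p_{j,k}$, and of the transition $(j,k)$, is $k\ell_j$. Define the locally finite sums
$$\gamma_j(s)=\sum_{k\ge1}\varphi_2^{j,k}(s)\,(p_{j,k}-p_{j,k-1}),\qquad c_j=\sum_{j'\ge j}\gamma_{j'}.$$
Level $j$ *moves* in the interior of its second phases. At any other time it *rests at* $p_{j,k}$, where $k$ is the number of its completed second phases. The definitions give two facts.

- **(T1)** During a transition of level $j+1$, level $j$ is not in transition, and it rests at its vector of the same date. In particular, two consecutive levels never move simultaneously.
- **(T2)** If level $j$ rests at $p_{j,k}$ at time $s$, then $s<(k+2)\ell_j$. If $k\ge1$, also $s>k\ell_j$.

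**Wells.** Let $\chi(t)=\varphi(\frac43(1-t))$. The *well* with centre $c(s)$ and radius $w(s)$ is
$$b[c,w](s,y)=\chi\big(\|y-c(s)\|^2/w(s)^2\big).$$
It equals $1$ for $\|y-c\|\le w/2$ and $0$ for $\|y-c\|\ge w$. Put $S_j=b[c_j,w_j]$.

For $j\ge1$, let $\Psi_j=S_j$ outside the transitions of level $j$. In their three phases, let $\Psi_j$ be, respectively,
$$(1-\varphi_1)S_j+\varphi_1S_{j-1},\qquad S_{j-1},\qquad b\big[(1-\varphi_3)c_{j-1}+\varphi_3c_j,\ (1-\varphi_3)w_{j-1}+\varphi_3w_j\big].$$

Only $\Psi_0$ depends on the index $i$, and we suppress this dependence. It equals $S_0$ outside the transitions of level $0$. In the transition $(0,k)$, each index carries a *label* of date $k\ell_0$. A label is either a vector $v\in Y_1$ of norm $0$ or $1$, or the symbol $*$. With $\zeta=2w_0(\varphi_1-\varphi_3)$, the function $\Psi_0$ is accordingly
$$S^v=b[c_0+\zeta v,w_0]\qquad\text{or}\qquad S^*=\chi\big((\|y-c_0\|^2+\zeta^2)/w_0^2\big).$$
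Note that $S^*\le S^0=S_0$, and that $S^*=0$ in the second phase. Since $\gamma_0\perp Y_1$, a unit label $v$ gives
$$S^v=\chi\big((\|y-c_0\|^2-2\zeta v^Tu+\zeta^2)/w_0^2\big),\qquad u=\Pi_1(y-c_1(s)).\tag{7}$$

By (5), the wells are nested in the following sense.

- **(N)** For $j\ge1$, we have $S_j=1$ wherever $S_{j-1}>0$ or $\Psi_0>0$. Moreover, $\Psi_0,\dots,\Psi_j$ vanish wherever $\|y-c_j\|\ge w_j$.

For third phases, (N) holds because a convex combination of two balls lies in any ball containing both.

**Depths.** Let $h(t)=\int_{-\infty}^t\varphi$, and put
$$D_0(s)=1+2h(s+1),\qquad D_j=2\ell_j\sum_{k\ge1}\varphi_2^{j,k}\quad(j\ge1),\qquad a_j=D_j-D_{j+1}.$$
For $s\ge0$ and $j\ge1$, we have $2s+1\le D_0\le2s+3$ and $2s-4\ell_j\le D_j\le2s$. By (T1), for $j\ge1$ the function $D_j$ has reached $2k\ell_{j+1}$ before $D_{j+1}$ starts rising to that value. Hence, for all $s$,
$$a_0\ge1,\qquad0\le a_j\le5\ell_{j+1},\qquad\sum_ja_j=D_0.\tag{8}$$

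Finally, fix an integer $T\ge1$, let $\bar s=16\ell_1T$ and $\langle y\rangle=\sqrt{1+\|y\|^2}$, and define
$$U=s+h(\langle y\rangle-2s),\qquad G_i=\sum_{j\ge0}a_j\Psi_j,\qquad f_i=U-\big(1-\varphi(s/\bar s-3)\big)G_i .$$
These functions are $C^\infty$, since the formulas for adjacent phases agree to all orders at their common endpoint.

### 5.2 Smoothness and absence of critical points

**Lemma 5.1.** For every choice of vectors and labels, $\|\nabla^2f_i\|\le L_0$ with $L_0$ an absolute constant, and $f_{min}(0)-\inf f_{min}\le5\bar s$.

*Proof.* We have $U\ge|s|$ and $0\le G_i\le D_0$. Thus $f_i\ge-4\bar s-3$, while $f_i(0)\le0$.

Since $R_j/\lambda_j=2^{-j-3}$, we have $\|c_j'\|\le C$ and $\|c_j''\|\le C/\lambda_j$. In a third phase of level $j\ge1$, the centre is $c_j+(1-\varphi_3)\gamma_{j-1}$, and $\gamma_{j-1}$ is constant. Every well in $\Psi_j$, $j\ge1$, therefore satisfies
$$w\ge w_{j-1},\qquad\|c'\|+|w'|\le C,\qquad\|c''\|+|w''|\le C/w_{j-1}.$$
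Apply the chain rule through the map $(s,y)\mapsto(y-c)/w$, whose norm is at most $1$ on the support of the well. It shows that the derivatives of $\Psi_j$ of order $t\le2$ have operator norm at most $Cw_{j-1}^{-t}$. Those of $a_j$ are at most $C\ell_{j+1}w_{j-1}^{-t}$. At level $0$, all these derivatives are bounded by absolute constants. By (6),
$$\|\nabla^2G_i\|\le C+C\sum_{j\ge1}\ell_{j+1}w_{j-1}^{-2}\le C+C\sum_{j\ge0}w_j^{-0.05}\le C.$$
Since $G_i\ge0$, it follows that $\|\nabla G_i\|^2\le CG_i$. The derivatives of the cutoff factor have size at most $C/\bar s$ and $C/\bar s^2$. They are supported where $G_i\le9\bar s$, so their contribution is bounded. The Hessian of $U$ is also bounded. ∎

Call an index $i$ *open* at time $s$ unless $s$ lies in a transition in which $i$ has label $*$.

**Lemma 5.2.** There is an absolute constant $\epsilon_0>0$ such that $\|\nabla f_i(s,y)\|\ge\epsilon_0$ whenever $s\le3\bar s$ and $i$ is open at time $s$. Also, $\|\nabla U(s,y)\|\ge\epsilon_0$ whenever $s\ge1$.

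*Proof.* Put $\beta=\varphi(\langle y\rangle-2s)$, so that $\nabla U=(1-2\beta,\ \beta y/\langle y\rangle)$. If $\beta\le1/4$, the first entry is at least $1/2$. If $\beta>1/4$ and $s\ge1$, then $\langle y\rangle>2$ and the second entry has norm at least $1/8$. This proves the claim about $U$.

For $s\le3\bar s$ we have $\nabla f_i=\nabla U-\nabla G_i$. Let $g=\|\nabla_yf_i\|$, and let $z$ be the centre of the well $\Psi_0$. Expand $G_i$ as a finite sum of terms $\alpha(s)\,b[c,w]$ with $\alpha\ge0$.

*The $y$-gradients do not cancel.* Every well in this sum satisfies $\|c-z\|\le w/4$. For $S_j$ with $j\ge1$, this is (5). If $S_0$ is used in $\Psi_1$, then $z=c_0$ by (T1). Third phases follow by convexity.

The vector $-\nabla_yb$ is a nonnegative multiple of $y-c$, and it vanishes unless $\|y-c\|\ge w/2$. When nonzero, it therefore makes an angle of at most $30^\circ$ with $y-z$.

It remains to consider $\nabla_yU$. If $s\le\ell_0$, then $z=0$ and $\nabla_yU$ points along $y-z$. Suppose instead that $s>\ell_0$ and $\beta>0$, and let $j$ be the last level with $\ell_j\le s$. Then $\|y\|>s\ge w_{j+1}$, $c_{j+1}=0$, and $a_{j'}=0$ for $j'>j$. By (N), all terms of $G_i$ vanish, together with their gradients. In every case,
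$$\beta\frac{\|y\|}{\langle y\rangle}+\sum\alpha\|\nabla_yb\|\le2g.\tag{9}$$

*The time derivative.* Each well satisfies $|\partial_sb|\le(\|c'\|+|w'|)\|\nabla_yb\|\le C\|\nabla_yb\|$. If $D_j'\ne0$ with $j\ge1$, then level $j$ moves, and $\Psi_j=S_{j-1}=\Psi_{j-1}$ by (T1). Hence
$$\sum_ja_j'\Psi_j=D_0'\Psi_0+\sum_{j\ge1}D_j'(\Psi_j-\Psi_{j-1})=D_0'\Psi_0 .$$
Together with (9), this yields
$$\big|\partial_sf_i-(1-2\beta-D_0'\Psi_0+A)\big|\le Cg,\qquad A=\sum a_j\varphi_1'\,(S_j-S_{j-1}),\tag{10}$$
where the sum runs over the levels $j\ge1$ that are in a first phase.

By (N), $A\ge0$. If $\Psi_0>0$, only $j=1$ can contribute to $A$, and in that case $\Psi_0=S_0$. Thus $A\le C(1-\Psi_0)$ whenever $\Psi_0>0$. Note also that $0\le D_0'\le2$ and $2\beta+D_0'\ge2$, because $\beta=1$ for $s\le0$ and $D_0'=2$ for $s\ge0$.

For a sufficiently small absolute constant $t_0>0$, there are three cases.

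- If $\Psi_0\ge1-t_0$, then (10) gives $\partial_sf_i\le1-2\Psi_0+Ct_0+Cg\le-\frac12+Cg$.
- If $\frac14\le\Psi_0\le1-t_0$, then $\|\nabla_y\Psi_0\|\ge1/C$, since $\varphi'>0$ on $(0,1)$. By (8) and (9), $g\ge1/C$.
- If $\Psi_0<\frac14$, then $\beta>0$ implies $\|y\|\ge1$. Indeed, $\|y\|>w_0/2$ if $s\le\ell_0$, and $\|y\|>s$ otherwise. So (9) gives $\beta\le3g$, and (10) gives $\partial_sf_i\ge\frac12-Cg$.

In each case $\|\nabla f_i\|\ge1/C$. ∎

We use three types of instance, the last two only for $r\ge2$. In every transition $(0,k)$, the labels are as follows.

- **Type A.** All indices carry the same unit vector $v_k$.
- **Type B.** One index $i_k^*$ carries $0$, and the others carry $*$.
- **Type C.** Two indices carry opposite unit vectors $\pm v_k$, and the others carry $*$.

**Lemma 5.3.** Let $x=(s,y)$ satisfy $s\le3\bar s$ or $G_1(x)=\dots=G_r(x)=0$. For types A and B, every $i\in\mathcal I_{min}(x)$ has $\|\nabla f_i(x)\|\ge\epsilon_0$. For type C, some $i\in\mathcal I_{min}(x)$ does.

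*Proof.* If $s>3\bar s$, the nonnegative functions $G_i$ vanish at $x$. Hence $\nabla f_i(x)=\nabla U(x)$ for all $i$, and Lemma 5.2 applies.

Let $s\le3\bar s$. Lemma 5.2 settles the case in which all indices are open, so suppose that $s$ lies in a transition $(0,k)$ of type B or C. For type B, we have $f_i\ge f_{i_k^*}$ near $x$. Any active function therefore has the same gradient at $x$ as $f_{i_k^*}$, whose index is open. For type C, (7) and the monotonicity of $\chi$ give $\max\{S^{v_k},S^{-v_k}\}\ge S^*$. One of the two open indices is therefore active. ∎

### 5.3 Counting evaluations

Set $B=\lfloor m/2\rfloor$ for type A, $B=\lfloor r/2\rfloor$ for type B, and $B=\lfloor r(m-1)/2\rfloor$ for type C. A run is *confined* if its first $BT$ evaluations are all at points satisfying the hypothesis of Lemma 5.3.

**Lemma 5.4.** For each of the types A and B, and each randomized algorithm, there is an instance on which the run is confined with probability at least $1/2$. For each deterministic algorithm, there is an instance of type C on which the run is confined.

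*Proof.* Draw the vectors $p_{j,k}$, $k\ge1$, independently and uniformly from their balls. For types A and B, also draw the $v_k$ or $i_k^*$ independently and uniformly. These distributions do not depend on the algorithm, so by averaging over its seed it suffices to treat deterministic algorithms. For type C, the labels will be chosen during the run, in the manner of a resisting oracle [19]. We show that in all three cases the run is confined with probability at least $1/2$.

We keep a clock $\tau$, initially $0$. Vectors and labels of date at most $\tau$ are *public*, and the others are *hidden*. After each evaluation, the clock advances by $\omega=2\ell_1/B$. Certain evaluations at $(s,y)$ are declared *hits*. A hit first moves the clock forward to $s$, which makes all data affecting that evaluation public.

We disclose the public data and the outcomes described below, and check that they determine every answer. Each outcome concerns one hidden random variable, selected on the basis of earlier disclosures. The hidden random variables therefore remain conditionally independent.

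Consider a request for $f_i(s,y)$.

*Case 1: some level rests at a hidden vector at time $s$.* Let $j$ be the highest such level, which exists by (T2), and let $p_{j,k}$ be its vector. If a level $j'\ge j+2$ moves, then level $j'-1$ rests at a public vector of the same date, by (T1). Hence $\gamma_{j'}(s)$ is public for all $j'\ge j+2$. We *test* $p_{j,k}$ by disclosing whether
$$\|\Pi_j(y-c_j)\|=\|\Pi_j(y-c_{j+2})-p_{j,k}\|<w_j .$$
If this holds, the evaluation is a hit.

Otherwise, $S_j$ and $\Psi_0,\dots,\Psi_j$ vanish at $(s,y)$, whatever the labels are. This follows from (N) if $j\ge1$, and from $Y_1\perp Y_0$ if $j=0$. The remaining terms are determined by public data:

- If level $j+1$ moves, then $\Psi_{j+1}=S_j=0$, and level $j+2$ is not in transition. The higher terms involve only $c_{j+2},c_{j+3},\dots$.
- If level $j+1$ rests, then $c_{j+1}(s)$ is public. This level is not in a third phase, since its vector would then have the date of $p_{j,k}$. So $\Psi_{j+1}$ is a known multiple of $S_{j+1}$.

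One of the levels $j+1,j+2$ rests at a public vector, so (T2) gives $\tau>s-2\ell_{j+2}$. A hit therefore moves the clock by less than $2\ell_{j+2}$. Also, all tests of $p_{j,k}$ occur while $\tau\in(k\ell_j-2\ell_{j+2},k\ell_j)$, so there are at most $B\ell_{j+2}/\ell_1$ of them.

Conditionally on the past, $p_{j,k}$ is uniform on its ball minus the balls excluded by earlier tests. By (6) and $B\le nr$, at least half of the volume remains. The conditional probability of a hit is thus at most $2(w_j/R_j)^m\le1/(B\ell_{j+2})$. The expected jump of the clock is at most $2/B\le\omega$.

*Case 2: every resting level has a public vector.* By (T1), $\gamma_j(s)$ is public for all $j\ge1$. The answer is therefore determined unless $s$ lies in the first or second phase of a transition $(0,k)$ with $k\ell_0>\tau$. In that case, call the evaluation a *probe* of this transition.

At a probe, level $1$ rests at a public vector, so $\tau>s-2\ell_1$. Each transition is therefore probed at most $B$ times, and a hit moves the clock by less than $2\ell_1$. The vector $u$ in (7) is known. So is $S^*$, because $c_0$ is public in the first phase and $S^*=0$ in the second. We handle probes according to the type.

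- *Type A.* Disclose $v_k^Tu$. Let $V_k$ be the span of the vectors $u$ from the probes of this transition so far, including the present one. Declare a hit if $\|P_{V_k}v_k\|^2>3/4$. Without a hit, (7) determines $S^{v_k}$ in the first phase. In the second phase it is zero, since a positive value requires $\|u-2w_0v_k\|<w_0$, and hence $\operatorname{dist}(v_k,V_k)<1/2$.

  By rotational invariance, the undisclosed component of $v_k$ is conditionally uniform on a sphere of radius at most $1$, in a space of dimension at least $m-B\ge B$. Each probe thus increases $\sum_k\|P_{V_k}v_k\|^2$ by at most $1/B$ in expectation. A transition has at most one such hit, so $N$ evaluations produce at most $4N/(3B)$ of them in expectation.

- *Type B.* Disclose whether $i=i_k^*$, and declare a hit if so. Otherwise $\Psi_0=S^*$. The conditional probability of a hit is at most $1/(r-B)\le1/B$.

- *Type C.* Answer with $\Psi_0=S^*$ and declare no hit. When the transition becomes public, select the two indices that were probed least often. Together they received at most $2B/r\le m-1$ probes. Choose, by a fixed measurable rule, a unit vector $v_k\in Y_1$ orthogonal to the corresponding vectors $u$. Give these two indices the labels $\pm v_k$. By (7), all earlier answers are correct. Labels still hidden at the end are chosen in the same way.

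After $N=BT$ evaluations, adding the regular advances and the two kinds of jump gives
$$\mathbb E\,\tau\le N\omega+N\omega+\frac{2N}B\,2\ell_1=4N\omega=\frac{\bar s}2 .$$
By Markov's inequality, the final clock is at most $\bar s$ with probability at least $1/2$.

On this event, consider an evaluation with $s>3\bar s$. By (T2), a level resting at $p_{j,k}$ with $k\ge1$ has $k\ell_j>s/3>\bar s$, so its vector is hidden. One of the levels $0,1$ is of this kind, because $s>2\ell_1$. We are therefore in Case 1, and there was no hit. Hence $S_j,\Psi_0,\dots,\Psi_j$ vanish for every index.

Now take $j'>j$. If level $j'$ rests, it rests at $p_{j',0}$, and $a_{j'}=0$. If it moves, (T1) forces $j'=j+1$, and $\Psi_{j'}=S_j=0$. All $G_i$ thus vanish at this point, and the run is confined. ∎

**Theorem 5.5.** There is an absolute constant $c>0$ with the following property. Let $n\ge23$, $1\le r\le2^n$, $L,F\ge1$, $\epsilon>0$ and $T=\lfloor cLF\epsilon^{-2}\rfloor$. Consider unconstrained problems (1) with $C^\infty$ functions satisfying Assumptions 2.2 and 2.3.

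1. For every randomized algorithm, there is such a problem on which, with probability at least $1/2$, none of the first $(n+r)T/8$ evaluations is at a weakly $\epsilon$-critical point.
2. For every deterministic algorithm, there is such a problem on which none of the first $nrT/8$ evaluations is at a strongly $\epsilon$-critical point.

*Proof.* We may assume $T\ge1$. Replace each $f_i$ by
$$x\mapsto\frac{2\epsilon t}{\epsilon_0}f_i(x/t),\qquad t=\frac{2L_0\epsilon}{\epsilon_0L}.$$
This known rescaling does not affect Lemma 5.4, and the gradient bound in Lemma 5.3 becomes $2\epsilon$. By Lemma 5.1, the new gradients are $L$-Lipschitz and the gap is at most $320L_0\ell_1T\epsilon^2/(\epsilon_0^2L)$. The latter is at most $F$ if $c=\epsilon_0^2/(320L_0\ell_1)$.

We have $\lfloor m/2\rfloor\ge n/5$, and $\lfloor r/2\rfloor\ge r/3$ when $r\ge2$. One of the types A and B therefore has $B\ge(n+r)/8$. Lemmas 5.3 and 5.4 give the first claim.

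For $r\ge2$, type C has $B\ge r(n-6)/4\ge nr/8$, which gives the second claim. For $r=1$, the second claim follows from the first. ∎

Strongly $\epsilon$-critical points are weakly $\epsilon$-critical, so Theorems 4.2 and 5.5 and Corollary 4.3 establish all four entries of the table in Section 1.

**Corollary 5.6.** Let $n\ge23$, $r\le2^n$, $L,F\ge1$, $\epsilon\le1$ and $LF\epsilon^{-2}\ge1/c$. The deterministic worst-case evaluation complexity of (1) is $\Theta((n+r)LF\epsilon^{-2})$ for weak $\epsilon$-criticality and $\Theta(nrLF\epsilon^{-2})$ for strong $\epsilon$-criticality. For randomized algorithms with success probability $2/3$, both complexities are $\Theta((n+r)LF\epsilon^{-2})$.

## 6 Conclusions

Modelling all the functions once every $\min\{n,r\}$ iterations makes every accumulation point strongly critical. The same run attains the optimal deterministic cost for both notions of approximate criticality. In the range of Corollary 5.6, the stronger notion costs a factor of order $\min\{n,r\}$ more for deterministic methods, and only a constant factor more for randomized ones.

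The analysis assumes exact function values, and the constant $c$ in Theorem 5.5 is extremely small. We have not tested the method numerically. The upper bounds hold for all $n$ and $r$, but we have not determined whether they are sharp when $n<23$ or $r>2^n$.
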